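# A Kakeya Threshold for Compressed Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sparse multichannel blind deconvolution (S-MBD), $L$-sparse filters of length $M$, driven by one unknown source, are to be identified from a few filtered samples. For general compression filters, $2L$ samples per channel are known to be necessary, and $M+2L^2-1$ consecutive samples suffice under a spark condition. We ask how many are needed when the sampling instants can be chosen freely. For a generic compression filter and a source of length $M_s$, we show that the answer is $\min\{M^{1-1/(2L)},M_s/2\}$, up to an additive $O(L)$ and a bounded factor that tends to one as $L$ grows. The exponent is that of a discrete Kakeya problem. When the source outlasts the observation, $M^{1-1/(2L)}$ is the threshold among all linear compression operators, and plain subsampling attains it. We also determine the optimal size of a decimated filter bank up to an absolute constant.

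## I. Introduction

Receivers in radar, sonar and ultrasound record an unknown source convolved with sparse filters that describe the targets. S-MBD is the problem of recovering these filters from several receivers. Since each sample has a cost, one wants to know how far the outputs can be compressed before the filters become ambiguous.

Xu et al. [3] identified filters of length $M$ from about $3M$ consecutive samples, using cross relations between channels. Mulleti et al. [2] showed that $2L^2$ Fourier samples suffice for $L$-sparse filters. They acquire these samples with a sum-of-sincs (SoS) filter, whose window must contain the entire received signal. Lee et al. [5] treated subsampled convolutions of signals that are sparse in random dictionaries.

Tolooshams et al. [1] removed the SoS structure, so that the compression filter can be learned from data [4]. They proved that $2L$ samples are necessary and that $M+2L^2-1$ suffice under a spark condition. They also proposed a decimated filter bank, which they studied numerically.

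The formulation in [1] allows any subsampling pattern, but its analysis uses consecutive samples. This leaves a natural question. *Is the additional term $M$ the true cost of using a general filter, or only the cost of sampling consecutively?* To our knowledge, the optimization over patterns has not been considered.

### A. Contributions

Let $\kappa=M^{1-1/(2L)}$.

- We construct patterns with $O(\kappa)$ samples that identify all coprime $L$-sparse filters, for almost every source and compression filter. For $L=o(\log M)$, this is $o(M)$.
- We raise the lower bound from $2L$ to $0.63\,\kappa$. It holds for generic filters when the source is long enough, and for **every** linear operator acting on the steady-state output. The constants in both bounds tend to one as $L\to\infty$. We also settle the case of short sources.
- We give a lower bound for random filters and any number of channels. We show that a steady-state filter bank with decimation $d$ needs $\Theta(\min\{d,M\}^{1-1/(2L)})$ branches, however long its filters are.

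The patterns adapt the universal sets of Alon, Bukh and Sudakov [7], which contain a translate of every small set. For $L=1$ they are the sparse rulers used in covariance compression [6]. The main new ingredient is Lemma 3. It extends the counting bound for universal sets to arbitrary spaces of polynomials, where cancellation is possible.

### B. Notation and Organization

Write $[M]=\{0,\dots,M-1\}$. We identify a finite real sequence $x$ with the Laurent polynomial $\sum_j x[j]z^j$, so convolution is multiplication. "Almost every" refers to Lebesgue measure. We put
$$c_L=\big(L(2L-1)\big)^{-1/(2L)},\qquad \varepsilon_L=\frac{C\log(2L)}{L},$$
where $C$ is a sufficiently large absolute constant. Note that $0.63<c_L\le1$ and $c_L\to1$.

Section II formulates the problem, and Section III proves the threshold. Section IV treats random filters and filter banks. The patterns are constructed in the Appendix.

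## II. Problem Formulation

We observe $N\ge2$ channels through a common real matrix $\Phi$ with $K$ rows:
$$y_n=sx_n,\qquad \bar z_n=\Phi y_n,\qquad n=1,\dots,N.$$
Each $y_n$ has length $M_y=M_s+M-1$. We assume the following, as in [2].

- **(A1) Sparse filters:** $x_n\in\mathbb R^M$ and $1\le\|x_n\|_0\le L$, where $L\le M$.
- **(A2) FIR source:** $s\in\mathbb R^{M_s}$.
- **(A3) Coprime filters:** $x_1,\dots,x_N$ have no common zero in $\mathbb C\setminus\{0\}$.

A tuple $(x_n)$ is *identifiable at $s$* if every $\hat s,(\hat x_n)$ that satisfies (A1)–(A3) and gives the same measurements has $\hat x_n=\beta z^\tau x_n$, for a common $\beta\neq0$ and $\tau\in\mathbb Z$. The operator $\Phi$ is *identifying* if, for almost every $s$, all tuples satisfying (A1) and (A3) are identifiable at $s$.

We consider two classes of operators.

- **(G) Generic filter.** The measurements are $(hy_n)[t]$ for $t\in D$, where $h\in\mathbb R^{M_h}$ and $D\subset\{M_y-1,\dots,M_h-1\}$. This is the architecture of [1] with a free pattern $D$. All statements about this class hold for almost every $h$.
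- **(S) Steady state.** $\Phi$ is any matrix that reads only the samples $y_n[M-1],\dots,y_n[M_s-1]$. This includes every FIR compression filter, designed or learned, when the source is active throughout the observation.

Let $K_{\rm G}$ and $K_{\rm S}$ be the least numbers of rows of an identifying operator in these classes. For $K_{\rm G}$, both $M_h$ and $D$ may be chosen.

## III. Sharp Time-Domain Guarantees for Compressed S-MBD

Consider first the toy example $x_1=1$, $x_2=z^{M-1}$. With fewer than $M$ consecutive samples, the two channels see disjoint parts of the effective source $hs$, and so they cannot be compared. If instead every integer in $[M]$ is a difference of two sampling instants, any two pure delays see a common sample. This takes only $O(\sqrt M)$ instants. The next theorem gives the corresponding law for every $L$.

**Theorem 1 (Threshold for compressed S-MBD).** *Let $N\ge2$.*

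1. *(Necessary) Suppose $K<c_L\kappa$, and that $\Phi$ is in class (S), or in class (G) with $2K\le M_s$. Then some tuple is not identifiable at any source. If $N=2$, no tuple is identifiable at any source.*
2. *(Sufficient) There is a pattern with at most $(1+\varepsilon_L)\kappa+4L$ samples that is identifying in class (G) for every $M_s$. If $M_s\ge3M+4L$, such a pattern is also identifying in class (S), without any filtering. In class (G), $\lfloor M_s/2\rfloor+4L+2$ consecutive samples suffice as well.*

*Consequently,*
$$\min\{c_L\kappa,\;M_s/2\}\le K_{\rm G}\le\min\{(1+\varepsilon_L)\kappa,\;M_s/2+2\}+4L,$$
*and, for $M_s\ge3M+4L$,*
$$c_L\kappa\le K_{\rm S}\le(1+\varepsilon_L)\kappa+4L.$$

### A. From Measurements to Spaces of Polynomials

In class (S), let $V$ consist of the polynomials $\sum_t v[t]z^{-t}$ with $v$ in the row space of $\Phi$, and put $g=s$. In class (G), let $V=\operatorname{span}\{z^{-t}:t\in D\}$ and put $g=hs$. Define $\ell_w(s)=(wg)[0]$. In both classes, the measurements of channel $n$ are equivalent to the linear functional $v\mapsto\ell_{x_nv}(s)$ on $V$.

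**Lemma 1.** *Let $(x_n)$ satisfy (A1), (A3) and*
$$x_1V\cap\sum_{n\ge2}x_nV=\{0\}.\tag{1}$$
*In class (G), assume also that $W=\sum_nx_nV$ has dimension at most $M_s$. Then $(x_n)$ is not identifiable at any source. If $N=2$, no tuple is identifiable at any source.*

*Proof.* We first show that $w\mapsto\ell_w$ is injective on $W$. In class (S), all exponents of $w\in W$ lie in $[-(M_s-1),0]$, so this is immediate.

In class (G), let $r=\dim W$. Choose distinct nonzero reals $\lambda_1,\dots,\lambda_r$ such that evaluation at these points is injective on $W$. The condition on $D$ ensures that all indices in
$$\ell_w(z^t)=\sum_e w[e]\,h[-e-t],\qquad t\in[M_s],$$
lie in $[M_h]$. For $h[u]=\sum_i\lambda_i^{-u}$ we obtain $\ell_w(z^t)=\sum_i\lambda_i^tw(\lambda_i)$. By the Vandermonde determinant, the values for $t\in[r]$ determine $w$. The corresponding minor is therefore a nonzero polynomial in $h$, and injectivity holds for almost every $h$.

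It follows that every functional on $W$ equals $w\mapsto\ell_w(\hat s)$ for some source $\hat s$. Given $s$, condition (1) lets us halve its functional on $x_1V$ while preserving it on the other spaces. The resulting source and the tuple $(2x_1,x_2,\dots,x_N)$ give the same measurements as $s$ and $(x_n)$. These two tuples are not related by a scaling and a shift.

If $N=2$, then $W=x_1V\oplus x_2V$. Each of the two tuples can then produce any prescribed measurements, and they cannot both be equivalent to the true tuple. ∎

We next record two elementary tools. Part (a) is an inequality of subspace-design type [9], obtained by the standard use of valuations [8, Prop. 3.1]. Part (b) is the first-order rank argument that goes back to Flanders [10].

**Lemma 2.**

*(a) Finite-dimensional spaces $R,W$ of Laurent polynomials satisfy*
$$\sum_{t\in\mathbb Z}\dim(z^tR\cap W)\le\dim R\cdot\dim W.$$

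*(b) Let $A,B$ be linear maps between the same spaces, with finite-dimensional domain, over any field. For all but finitely many scalars $\epsilon$,*
$$\dim\ker(A+\epsilon B)\le\dim\{v\in\ker A:Bv\in\operatorname{im}A\}.$$

*Proof.* (a) By Gaussian elimination, the nonzero elements of an $r$-dimensional space have exactly $r$ distinct degrees. So the term indexed by $t$ is at most the number of pairs, consisting of a degree in $R$ and a degree in $W$, whose difference is $t$. Sum over $t$.

(b) Let $E_0$ be the space on the right. Write the domain as $E_0\oplus E_1\oplus E_2$, with $E_0\oplus E_1=\ker A$. The map
$$(v_1,v_2)\mapsto Bv_1+(A+\epsilon B)v_2$$
on $E_1\oplus E_2$ is injective at $\epsilon=0$, and hence for all but finitely many $\epsilon$. For $\epsilon\ne0$ its value is $(A+\epsilon B)(v_1/\epsilon+v_2)$. Thus $A+\epsilon B$ is injective on a complement of $E_0$. ∎

### B. Counting Supports

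Let $V_1,V_2$ be spaces of Laurent polynomials, both of dimension $K\ge1$. For a finite set $T\subset\mathbb Z\setminus\{0\}$ and $c\in\mathbb R^T$, put
$$a_c=1+\sum_{t\in T,\,t>0}c_tz^t,\qquad b_c=1+\sum_{t\in T,\,t<0}c_tz^t,$$
$$\rho(T)=\min_c\ \dim(a_cV_1\cap b_cV_2).$$
This is the nullity of a matrix that is polynomial in $c$, so almost every $c$ attains the minimum.

**Lemma 3.** *For every $r\ge0$,*
$$\sum_{|T|=r}\rho(T)\le\binom{2K-2}{r}\dim(V_1\cap V_2).$$

*Proof.* Fix $T$ and write $\rho=\rho(T)$. Set $\rho_t=\rho(T\cup\{t\})$ for $t\ne0$, and $\rho_0=\rho$. For a minimizing $c$, consider the map
$$A(v_1,v_2)=a_cv_1-b_cv_2\qquad\text{on }V_1\oplus V_2.$$
Its image $W_c$ has dimension $2K-\rho$. Both coordinate projections are injective on its kernel. Their images $R_c^+\subset V_1$ and $R_c^-\subset V_2$ therefore have dimension $\rho$, and
$$a_cR_c^+=b_cR_c^-.\tag{2}$$

For $t\ge0$, replace $a_c$ by $a_c+\epsilon z^t$, with $\epsilon\neq-1$. The new kernel has dimension at least $\rho_t$. For $t=0$, this follows after dividing the new polynomial by $1+\epsilon$. Lemma 2(b), with $B(v_1,v_2)=z^tv_1$, gives the first inequality below. Perturbing $b_c$ gives the second:
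$$\rho_t\le\dim(z^tR_c^+\cap W_c)\quad(t\ge0),\qquad \rho_t\le\dim(z^tR_c^-\cap W_c)\quad(t<0).$$

Now let $c\to0$ through minimizers. The spaces $R_c^\pm$ and $W_c$ have constant dimensions and lie in a fixed finite-dimensional space. By compactness of the Grassmannians, they converge along a subsequence. Since $a_c,b_c\to1$, equation (2) shows that $R_c^+$ and $R_c^-$ have the **same** limit $R$. Let $W$ be the limit of $W_c$. The dimension of an intersection cannot drop in the limit, so
$$\rho_t\le\dim(z^tR\cap W)\qquad\text{for every }t\in\mathbb Z.$$

Lemma 2(a) now gives $\sum_t\rho_t\le\rho(2K-\rho)\le\rho(2K-1)$. The terms with $t\in T\cup\{0\}$ each equal $\rho$. Removing them yields
$$\sum_{t\notin T\cup\{0\}}\rho(T\cup\{t\})\le(2K-2-|T|)\,\rho(T).$$
With $\Sigma_r=\sum_{|T|=r}\rho(T)$, summation gives $(r+1)\Sigma_{r+1}\le(2K-2-r)\Sigma_r$. The lemma follows by induction from $\Sigma_0=\dim(V_1\cap V_2)$. ∎

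The lemma is sharp. Equality holds for $V_1=\operatorname{span}\{z^{-j}:j\in[K]\}$ and $V_2=\operatorname{span}\{z^j:j\in[K]\}$.

For sufficiency we use a combinatorial condition. Call a finite set $D\subset\mathbb Z$ *covering* if, for every $S\subset[M]$ with $|S|\le2L$, at least $4L$ integers $t$ satisfy $t-S\subset D$.

**Lemma 4.** *For all $M,L\ge1$, there is a covering set $D_0\subset[2M+4L]$ with $|D_0|\le(1+\varepsilon_L)\kappa+4L$.*

The proof is in the Appendix.

### C. Proof of Theorem 1

*Necessary Conditions.* The zero operator identifies nothing, so we may replace $K$ by $\dim V\ge1$. Consider the pairs $(S_1,S_2)$ of $L$-subsets of $[M]$ with $0\in S_1$. Put
$$\Delta=\max S_2,\qquad T=\big(S_1\cup(S_2-\Delta)\big)\setminus\{0\}.$$
Then $|T|=2L-2$, and $(\Delta,T)$ determines the pair. The filters $x_1=a_c$ and $x_2=z^\Delta b_c$ are supported on $S_1$ and $S_2$. With $V_1=V$ and $V_2=z^\Delta V$, we have $x_1V\cap x_2V=a_cV_1\cap b_cV_2$.

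Suppose that $\rho(T)\ge1$ for every such pair. Apply Lemma 3 for each $\Delta$, and then Lemma 2(a):
$$\binom{M-1}{L-1}\binom ML\le\binom{2K-2}{2L-2}\sum_\Delta\dim(V\cap z^\Delta V)\le K^2\binom{2K-2}{2L-2}.\tag{3}$$
This forces $K\ge L$. We also have $K<c_L\kappa\le M$. Vandermonde's identity and log-concavity of the binomial coefficients give
$$\binom{2K-2}{2L-2}\le(2L-1)\binom{K-1}{L-1}^2\le(2L-1)\Big(\frac KM\Big)^{2L-2}\binom{M-1}{L-1}^2.$$
Since $\binom ML=\frac ML\binom{M-1}{L-1}$, inequality (3) implies
$$K^{2L}\ge\frac{M^{2L-1}}{L(2L-1)},$$
contrary to $K<c_L\kappa$.

Hence some pair of supports has $x_1V\cap x_2V=\{0\}$ for almost every $c$. For each fixed $a_c$, almost every $b_c$ is nonzero at all nonzero roots of $a_c$. We can therefore choose the filters coprime. Lemma 1, applied to $(x_1,x_2,\dots,x_2)$, proves part 1.

*Sufficient Conditions.* It is enough to show that equal measurements imply
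$$q:=x_1\hat x_2-x_2\hat x_1=0$$
for any two nonzero $L$-sparse pairs. Applied to all pairs of channels, this gives $\hat x_n=fx_n$ for one rational function $f$. By (A3) for both tuples, $f$ has no zero or pole in $\mathbb C\setminus\{0\}$. Thus $f=\beta z^\tau$.

We use a standard dimension count, as in [11]. A semialgebraic family of linear subspaces of codimension at least $r$, parametrized by a set of dimension less than $r$, has a union of measure zero [12, Sec. 2.8]. There are finitely many choices of the four supports, so we fix them.

Let $D$ be covering. Suppose the effective sources $g,\hat g$ satisfy $(gx_n)[t]=(\hat g\hat x_n)[t]$ for $t\in D$ and $n=1,2$. Put $S=\operatorname{supp}\hat x_1\cup\operatorname{supp}\hat x_2$. Whenever $t-S\subset D$, the cross relation of [2], [3] gives
$$(gq)[t]=\sum_{j\in S}\Big(\hat x_2[j]\,(gx_1)[t-j]-\hat x_1[j]\,(gx_2)[t-j]\Big)=0,$$
because $gx_n$ can be replaced by $\hat g\hat x_n$ in every term.

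We thus have $4L$ linear equations on the restriction of $g$ to $I=D-[M]$. They are independent when $q\ne0$, since distinct shifts of a nonzero polynomial are independent. After normalizing $(x_1,x_2)$ and $(\hat x_1,\hat x_2)$, the filters have at most $4L-2$ parameters. So, for almost every $g|_I$, no choice with $q\neq0$ is possible.

In class (S), take $D=M-1+D_0$, with $D_0$ from Lemma 4. If $M_s\ge3M+4L$, these are steady-state samples and $I\subset[M_s]$. As $g=s$, the operator is identifying.

In class (G), take $D=M_y-1+D_0$ and $M_h=\max D+1$. Then $I\subset\{M_s-1,\dots,M_h-1\}$. For each $s\ne0$, the map $h\mapsto(hs)|_I$ is onto, again by independence of shifts. The exceptional set of pairs $(h,s)$ is therefore null, and Fubini's theorem gives the claim.

*Short Sources.* Take $K=\lfloor M_s/2\rfloor+4L+2$ consecutive samples in class (G), and fix $s\ne0$. Consider filters with $q\ne0$ and any source $\hat s$. Put $w_n=sx_n-\hat s\hat x_n$. Since $\hat x_2w_1-\hat x_1w_2=sq\ne0$, we can write
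$$(w_1,w_2)=w\,(a,b),\qquad w\ne0,$$
with coprime polynomials $a,b$. Let $e=\max\{\deg a,\deg b\}$.

Equality of the measurements imposes $2K$ linear equations on $h$. Their rank is that of the map $(p_1,p_2)\mapsto ap_1+bp_2$ on polynomials of degree less than $K$. The kernel of this map consists of the pairs $(bp,-ap)$ with $\deg p<K-e$. Hence the rank is $K+\min\{K,e\}$.

For fixed $e$, the filters and $\hat s$ have at most $4L+M_s$ parameters. They also satisfy
$$\hat s\,(b\hat x_1-a\hat x_2)=s\,(bx_1-ax_2).$$
If the left bracket vanished, so would the right one, forcing $q=0$. Thus $\hat s$ is determined by the filters and by $(a,b)$ up to scale. This gives a second bound of $4L+2e+1$ parameters.

Since $K>M_s/2+4L+1$, considering $e\le M_s/2$ and $e>M_s/2$ separately gives
$$K+\min\{K,e\}>4L+\min\{M_s,\,2e+1\}.$$
The dimension count and Fubini's theorem finish the proof. ∎

### D. Comparison with Earlier Guarantees

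The toy example and Lemma 1 show that consecutive sampling with a generic filter needs at least $\min\{M,M_s/2\}$ samples. For long sources, the leading term $M$ in [1] is therefore unavoidable for the pattern used there. A better pattern saves a factor of order $M^{1/(2L)}$, and no pattern saves more.

In particular, let $M_s\ge3M+4L$ and $M\to\infty$, with $L/\log M\to\lambda\in(0,\infty)$. Then
$$\frac{K_{\rm G}}M\to e^{-1/(2\lambda)},\qquad\frac{K_{\rm S}}M\to e^{-1/(2\lambda)}.$$
If $L/\log M\to\infty$ and $L=o(M)$, both ratios tend to one. In these two classes, sparsity thus saves a fixed fraction of the $M$ samples only when $L=O(\log M)$.

The $2L^2$ guarantee of [2] lies outside both classes: its filter is not generic, and it reads the beginning and end of the received signal. The experiments in [1] are also consistent with Theorem 1, because their source is known or estimated from uncompressed data.

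## IV. Many Channels and Filter Banks

For $N>2$, the proof of Theorem 1 uses repeated filters. We now show that the same exponent obstructs recovery of independent random filters.

**Theorem 2 (Random filters).** *Let $x_n=\sum_{i=1}^Lc_{n,i}z^{j_{n,i}}$, where the delays are uniform on $[M]$, the amplitudes are standard Gaussian, and all are independent. Let $\Phi$ be in class (S), or in class (G) with $NK\le M_s$. With probability at least*
$$1-(NK/\kappa)^{2L},$$
*the tuple is not identifiable at any source.*

*Proof.* Put $Q=NK$ and $\delta=Q/M$. We may assume $\dim V=K$. Let $x$ be one random filter, and let $x^{(i)}$ be the sum of its first $i$ terms. These sums are nonzero almost surely. For any fixed space $U$ with $\dim U+K\le Q$, we claim that
$$\mathbb E\dim(x^{(1)}V\cap U)\le K\delta,\qquad \mathbb E\dim(x^{(i+1)}V\cap U)\le\delta\,\mathbb E\dim(x^{(i)}V\cap U).\tag{4}$$

The first bound follows from Lemma 2(a). For the second, condition on $x^{(i)}$ and on the next delay $j$. Apply Lemma 2(b) to $A(v,u)=x^{(i)}v-u$ and $B(v,u)=z^jv$. Almost surely,
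$$\dim(x^{(i+1)}V\cap U)\le\dim(z^jR\cap W),$$
where $R=\{v\in V:x^{(i)}v\in U\}$ and $W=x^{(i)}V+U$. Averaging over $j$ with Lemma 2(a) proves (4).

Now put $U=\sum_{n\ge2}x_nV$ and $U_n=x_1^{(1)}V+\sum_{1<n'<n}x_{n'}V$. Then
$$\dim(x_1^{(1)}V\cap U)\le NK-\dim(x_1^{(1)}V+U)=\sum_{n\ge2}\dim(x_nV\cap U_n).$$
Since $U_n$ is independent of $x_n$, each summand has expectation at most $K\delta^L$ by (4). Applying (4) to the remaining $L-1$ terms of $x_1$ gives
$$\mathbb E\dim(x_1V\cap U)\le(N-1)K\delta^{2L-1}\le Q^{2L}/M^{2L-1}.\tag{5}$$

Thus (1) holds with the stated probability. The filters are coprime almost surely, so Lemma 1 applies. In class (G), Fubini's theorem lets us fix $h$ before drawing the filters. ∎

A filter bank with real FIR filters $h_1,\dots,h_P$ and decimation $d$ retains the samples $(h_py_n)[di]$, $i\in\mathbb Z$. Call the bank *identifying* if, for some $M_s$, its outputs that read only steady-state samples form an identifying operator. Neither the filter lengths nor the observation time is restricted.

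**Theorem 3 (Filter banks).** *Let $m=\min\{d,M\}$. For every $N\ge2$, the least number $P^*$ of branches of an identifying bank satisfies*
$$\tfrac12\,m^{1-1/(2L)}\le P^*\le C'\,m^{1-1/(2L)},$$
*where $C'$ is an absolute constant. Pure delays attain the upper bound.*

*Proof. Necessary Conditions.* The row polynomials are $z^{-di}h_p$. They lie in the span $\widetilde V$ of $h_1,\dots,h_P$ over the field $\mathbb F=\mathbb R(z^d)$, and $\dim_{\mathbb F}\widetilde V\le P$.

We claim that in an $r$-dimensional $\mathbb F$-subspace of $\mathbb R(z)$, the degrees of the nonzero elements occupy exactly $r$ residues modulo $d$. Elements with distinct residues are independent over $\mathbb F$, so there are at most $r$ residues. Conversely, every nonzero polynomial divides a nonzero polynomial in $z^d$, so the subspace has a basis of polynomials. Choose one of least total degree. If two of its degrees were congruent, we could cancel a leading term and lower the total. This proves the claim.

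The proof of Lemma 2(a) therefore gives
$$\sum_{t\in[d]}\dim_{\mathbb F}(z^tR\cap W)\le\dim_{\mathbb F}R\cdot\dim_{\mathbb F}W$$
for $\mathbb F$-subspaces $R,W$. Lemma 2(b) holds over $\mathbb F$ as stated. So the derivation of (5) applies to $\widetilde V$, with two channels and delays uniform on $[m]$:
$$\mathbb E\dim_{\mathbb F}(x_1\widetilde V\cap x_2\widetilde V)\le(2P)^{2L}/m^{2L-1}.$$
If $2P<m^{1-1/(2L)}$, some coprime pair has trivial intersection. By Lemma 1, the tuple $(x_1,x_2,\dots,x_2)$ is not identifiable, for any $M_s$.

*Sufficient Conditions.* Take $D_0$ from Lemma 4 with $M$ replaced by $m$, and sample on $D_0+d\mathbb Z$. This uses at most $\min\{d,|D_0|\}$ branches, each a pure delay. Reducing a set $S\subset[M]$ modulo $d$ places it in $[m]$. Hence every sufficiently long stretch of the pattern is covering, and the proof of Theorem 1 shows that it is identifying.

If $L\le m$, then $L\le2m^{1-1/(2L)}$, so $|D_0|=O(m^{1-1/(2L)})$. If $L>m$, then $m=d$ and $d\le2d^{1-1/(2L)}$. ∎

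## V. Conclusion

We determined the number of samples needed for compressed S-MBD with a generic filter, and with an arbitrary linear operator in steady state. For long sources it is of order $M^{1-1/(2L)}$, with leading constant one when $L\to\infty$ and $L=o(M)$. In steady state, the best linear compression is asymptotically no better than a good choice of sampling instants.

These results concern exact, noiseless identifiability, with no norm bound on the source. They do not provide a stability estimate or an efficient decoder. The exact constant for fixed $L$ and the best dependence on $N$ in Theorem 2 remain open.

## Appendix

We prove Lemma 4. The two periodic constructions below are those of [7, Thms. 1.2 and 1.3(a)]. We track their constants and then thicken the pattern to obtain many translates.

Put $k=2L$. If $M<4k^3$, take $D_0=[M+4L]$. This set is covering, and $M\le(4k^3)^{1/k}\kappa\le(1+\varepsilon_L)\kappa$. Otherwise, put $\nu=M/(4k^3)\ge1$.

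*A periodic set.* We find a set $Z\subset\mathbb Z$ of period $n\le\nu$ and density
$$p\le\big(1+O(\log k/k)\big)\,\nu^{-1/k}\tag{6}$$
that contains a translate of every set of at most $k$ integers.

Suppose $\log\nu\ge k^2$, and put $\theta=(\nu/2)^{1/k}$. The prime number theorem, with error term, gives a prime $q\le\theta$ with
$$\theta/q=1+O(1/\log\theta)=1+O(1/k).$$
Following Singer [13], let $\gamma$ generate $\mathbb F_{q^{k+1}}^*$, and set $Z=\{u:\operatorname{Tr}(\gamma^u)=0\}$, where the trace is to $\mathbb F_q$. This set has period $n=(q^{k+1}-1)/(q-1)\le2q^k\le\nu$ and density less than $1/q$. Given $u_1,\dots,u_k$, the $k$ equations $\operatorname{Tr}(\beta\gamma^{u_i})=0$ are linear in $k+1$ unknowns over $\mathbb F_q$. They have a nonzero solution $\beta=\gamma^t$, and then every $t+u_i$ lies in $Z$.

Suppose instead that $\log\nu<k^2$. Put $n=\lfloor\nu\rfloor$ and $p_0=(2k^5/n)^{1/k}$. If $p_0\ge1$, take $Z=\mathbb Z$. Otherwise, include each residue modulo $n$ independently with probability $p_0$. Every $k$-set of residues has at least $n/k^2$ pairwise disjoint translates, by greedy selection. The probability that some $k$-set has no translate in $Z$ is therefore at most
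$$n^k\exp(-p_0^kn/k^2)\le e^{-k^3}<\frac1{k+1}.$$
By Markov's inequality, the density exceeds $(1+1/k)p_0$ with probability at most $k/(k+1)$. Some choice avoids both events, and it satisfies (6).

*Thickening.* Put $b=2k^2$ and $J=\lceil M/b\rceil$, and define
$$D_0=\{bu+i:\ u\in Z\cap[n+J-1],\ i\in[b+2k]\}.$$
Since $bn\le M/(2k)$ and $b(J-1)<M$, we have $D_0\subset[2M+4L]$. Moreover,
$$|D_0|\le(b+2k)\,p\,(2n+J-1)\le(1+1/k)^2pM\le(1+\varepsilon_L)\kappa.$$

Finally, let $S\subset[M]$ with $|S|\le k$. For $j\in S$, write $M-1-j=bu_j+r_j$, with $u_j\in[J]$ and $r_j\in[b]$. Choose $t_0\in[n]$ such that $t_0+u_j\in Z$ for all $j\in S$. For each $i\in[2k]$, the integer $t=bt_0+M-1+i$ satisfies
$$t-j=b(t_0+u_j)+(r_j+i)\in D_0\qquad\text{for all }j\in S.$$
These are $2k=4L$ distinct integers, so $D_0$ is covering. ∎

## References

[1] B. Tolooshams, S. Mulleti, D. Ba, and Y. C. Eldar, "Unrolled compressed blind-deconvolution," *IEEE Trans. Signal Process.*, vol. 71, 2023. arXiv:2209.14165.

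[2] S. Mulleti, K. Lee, and Y. C. Eldar, "Identifiability conditions for compressive multichannel blind deconvolution," *IEEE Trans. Signal Process.*, vol. 68, pp. 4627–4642, 2020.

[3] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[4] B. Tolooshams, S. Mulleti, D. Ba, and Y. C. Eldar, "Unfolding neural networks for compressive multichannel blind deconvolution," in *Proc. IEEE ICASSP*, 2021. arXiv:2010.11391.

[5] K. Lee, Y. Li, M. Junge, and Y. Bresler, "Blind recovery of sparse signals from subsampled convolution," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] D. Romero, R. López-Valcarce, and G. Leus, "Compression limits for random vectors with linearly parameterized second-order statistics," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] N. Alon, B. Bukh, and B. Sudakov, "Discrete Kakeya-type problems and small bases," *Israel J. Math.*, vol. 174, 2009. arXiv:0711.1604.

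[8] C. Bachoc, A. Couvreur, and G. Zémor, "Towards a function field version of Freiman's theorem," *Algebraic Combinatorics*, vol. 1, 2018. arXiv:1709.00087.

[9] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, 2016.

[10] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[11] M. Kech and F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[13] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, pp. 377–385, 1938.
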